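# Hitting Set and Sparse Covering Programs in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $r\ge 2$ and $\varepsilon>0$, we give a deterministic logarithmic-space algorithm that solves a covering linear program with at most $r$ variables per constraint, together with its dual, within a factor $1+\varepsilon$. For a vertex-weighted hypergraph with edges of size at most $r$, it yields a static vertex order on which the list heuristic has approximation ratio at most $r+\varepsilon$. To our knowledge, the best ratios previously known in logarithmic space for $r\ge3$ grow as a power of the number of vertices.

Keywords: hitting set, vertex cover, list heuristic, covering linear program, logarithmic space

## 1 Introduction

Let $H=(V,E)$ be a hypergraph with $n$ positively weighted vertices and edges of size at most $r$. The *$r$-hitting set problem* asks for a lightest set of vertices that meets every edge. The case $r=2$ is vertex cover. Rounding the linear programming relaxation gives approximation ratio $r$ [1], and under the unique games conjecture every smaller constant is NP-hard to achieve [2].

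A *list heuristic* scans the vertices in a static order and selects each vertex that lies in an edge not yet covered. Avis and Imamura [3] proved that, in unweighted graphs of maximum degree $\Delta$, ordering by decreasing degree gives ratio at most $\sqrt\Delta/2+3/2$. They also proved that no order based on the degree sequence guarantees less than $\sqrt\Delta/2$. Delbot and Laforest [4] improved the scanning rule, and Angel, Campigotto and Laforest [5] studied such heuristics for graphs too large to fit in memory. The scan of [3] needs no record of its choices, because a vertex is selected exactly when it comes first in some edge. It is therefore natural to ask how good a list can be if it must be computable, as the degree list is, in logarithmic space.

Biswas, Raman and Saurabh [6] studied $r$-hitting set in small space. For fixed $r$ and $\delta>0$ they obtained ratio $O(n^\delta)$ with $O(\log n)$ bits, and ratio $O(\log n)$ with $O(\log^2 n)$ bits. Constant ratios follow from parallel and distributed algorithms [7, 8, 9], and Luby and Nisan [10] gave a parallel approximation scheme for covering programs. A direct simulation of these algorithms stores at least one vertex name per round. Kuhn, Moscibroda and Wattenhofer [11] showed that a constant number of distributed rounds cannot give a constant ratio.

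We show that logarithmic space nevertheless suffices. For fixed $r$ and $\varepsilon$, every covering program with at most $r$ variables per constraint and arbitrary non-negative rational coefficients can be solved within a factor $1+\varepsilon$ in deterministic logarithmic space, as can its dual (Theorem 12). Sorting by the solution gives a list heuristic of ratio $r+\varepsilon$ for weighted $r$-hitting set (Theorem 13). We also obtain ratio $1+\varepsilon$ for weighted bipartite vertex cover, and ratio $r+\varepsilon$ for unweighted $r$-set packing. The constants in the space bounds depend on $r$ and $\varepsilon$ and are far too large for practical use.

Several ingredients are borrowed. Raising dual variables until vertices become tight is the usual primal-dual method [8, 9, 11]. Moving items to smaller tables along expanders, and correcting the errors later, goes back to Ajtai, Komlós and Szemerédi [12] and Pippenger [13]. A recursion with one shared register and a few bits per level is the device of Reingold [14]. Repeated calls to a coarse algorithm are known to give approximation schemes for matching, see for example [15]. The new part is a primal-dual process in which an edge judges its vertices from a few local observations, and which covers every edge although some observations are misleading.

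## 2 Preliminaries

The input has length $N$ and is read-only, and the output is write-only. An algorithm runs in *logarithmic space* if it is deterministic and uses $O(\log N)$ bits of working memory. Throughout, $r\ge2$ is fixed. The first part of the following fact is standard, and the second follows from [16].

**Fact 1.** *A composition of a bounded number of logarithmic-space algorithms runs in logarithmic space. Iterated sums, iterated products, quotients and comparisons of rationals, written as unreduced binary fractions, can be computed in logarithmic space.*

A *covering program* has the following form, where $a_{ev}\ge0$ and $b_e,w_v>0$ are rational.

$$
\begin{aligned}
\min\quad&\sum_{v\in V}w_vx_v&&(1)\\
\text{s.t.}\quad&\sum_{v\in V}a_{ev}x_v\ge b_e\quad\forall e\in E,\qquad \mathbf x\ge0
\end{aligned}
$$

Its dual is the packing program

$$
\begin{aligned}
\max\quad&\sum_{e\in E}b_ey_e&&(2)\\
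\text{s.t.}\quad&\sum_{e\in E}a_{ev}y_e\le w_v\quad\forall v\in V,\qquad \mathbf y\ge0.
\end{aligned}
$$

We write $v\in e$ when $a_{ev}>0$, and put $m=|E|$. The program is *$r$-sparse* if every $e$ contains between $1$ and $r$ variables. We denote the common optimum of (1) and (2) by $Opt$, and the sum of the entries of a vector $\mathbf y$ by $|\mathbf y|$. The relaxation of hitting set is the case in which $(a_{ev})$ is the incidence matrix and every $b_e$ is $1$. A feasible solution of (2) is then called a *fractional packing*.

We work with strings over $\Omega=\{0,1,2,3\}$. Densities, means and standard deviations (sd) refer to the uniform distribution on the strings of a given length.

**Fact 2.** *For every $\lambda>0$ there is a $D$ with the following property. For every $\ell\ge0$ there are permutations $\pi_1,\dots,\pi_D$ of $\Omega^\ell$, computable with their inverses in space $O(\ell+1)$, such that*

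$$(Wf)(\sigma)=\frac1D\sum_{i=1}^D f(\pi_i(\sigma))$$

*satisfies $\operatorname{sd}(Wf)\le\lambda\operatorname{sd}(f)$ for every real function $f$ on $\Omega^\ell$.*

Indeed, identify $\Omega^\ell$ with $\mathbb Z_{2^\ell}\times\mathbb Z_{2^\ell}$. The eight affine maps of the Margulis–Gabber–Galil graph give $\lambda=5\sqrt2/8$ [17, Theorem 8.2], and a fixed power of that graph gives any smaller value.

We need two consequences. The first replaces most strings of a sparse set $R\subseteq\Omega^\ell$ by shorter ones. Let $c\le\ell$ and $B=4^c$. The *shortening procedure* has one phase for each pair $(a,i)\in\Omega^c\times\{1,\dots,D\}$, in a fixed order. In phase $(a,i)$, each unserved member $a\sigma$ of $R$ asks for $\pi_i(\sigma)\in\Omega^{\ell-c}$. It is *served* with this string unless the string was taken earlier. Requests within a phase are distinct, so no string is given out twice.

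**Lemma 3.** *If $R$ has density at most $1/(2B)$, then at most $4B\lambda^2|R|$ of its members remain unserved.*

*Proof.* Let $f$ be the indicator of the set $Z$ of strings taken. Since $|Z|\le|R|$, the mean of $f$ is at most $1/2$. If $a\sigma$ is unserved, then $Wf(\sigma)=1$. By Chebyshev's inequality this holds for at most $4\lambda^2|Z|$ strings $\sigma$, and there are $B$ choices of $a$. □

The second consequence enforces a budget by a local test. For $f$ on $\Omega^{\ell+1}$, define $Uf$ on $\Omega^\ell$ by

$$(Uf)(\sigma)=\frac14\sum_{a\in\Omega}(Wf)(\sigma a).$$

The operator $U$ preserves non-negativity and means, and $\operatorname{sd}(Uf)\le\lambda\operatorname{sd}(f)$. Let $o_0,o_1,\dots$ be a finite sequence in which $o_t$ is the indicator of a set of *occupied* strings in $\Omega^{\ell-t}$, of density $\rho_t$. Put

$$P_t=\sum_{j=1}^tU^jo_{t-j}.\tag{3}$$

A string $\sigma\in\Omega^{\ell-t}$ is *closed* at time $t$ if $P_t(\sigma)\ge1$, and *open* otherwise.

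**Lemma 4.** *Let $\lambda\le1/4$.*

*(a) If $\sum_t\rho_t\le1/2$, then the densities of the closed strings, summed over $t$, total at most $16\lambda^2\sum_t\rho_t$.*

*(b) In every case, the densities of the strings that are both open and occupied, summed over $t$, total at most $4$.*

*Proof.* The mean of $P_t$ is $\rho_0+\dots+\rho_{t-1}$. By the triangle and Cauchy–Schwarz inequalities,

$$\operatorname{sd}(P_t)^2\le\Big(\sum_{j=1}^t\lambda^j\sqrt{\rho_{t-j}}\Big)^2\le2\lambda\sum_{j=1}^t\lambda^j\rho_{t-j}.$$

Hence $\operatorname{sd}(P_t)\le2\lambda$ and $\sum_t\operatorname{sd}(P_t)^2\le4\lambda^2\sum_t\rho_t$. In (a), the value at a closed string exceeds the mean by at least $1/2$, so Chebyshev's inequality gives the claim.

For (b), let $t_1$ be the first time at which $P_t$ has mean at least $2$. If there is none, then $\sum_t\rho_t<3$. Otherwise the times before $t_1$ contribute less than $3$. For $t\ge t_1$ we have $P_t\ge U^{t-t_1}P_{t_1}$. The function on the right has mean at least $2$ and standard deviation at most $2\lambda^{t-t_1+1}$. So the open strings have density at most $4\lambda^{2(t-t_1+1)}$, and these numbers sum to less than $1$. □

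## 3 An Upper Bound for the Token Algorithm

In this section we describe an algorithm $\mathcal A$ for $r$-hitting set and prove that its ratio is constant. Its space requirement is treated in Section 4. For now we assume that $w_v=4^{k_v}\ge m$ for integers $k_v$, and we put $T=\max_vk_v$. The constants are

$$\beta=2r,\qquad\Gamma=\beta+2,\qquad B=4^{2\Gamma},\qquad\lambda=\frac1{4B}.$$

We use the shortening procedure with $c=2\Gamma$.

The algorithm imitates the process that gives each edge the value $4^t$ at time $t$, until one of its vertices becomes tight. A vertex $v$ can afford $4^{k_v-t}$ such edges, so we ask each edge to obtain a private string of length $k_v-t$ from $v$. The attempt may fail even when $v$ is far from tight. For this reason a failure only delays the edge, which tries again.

Each edge $e$ has one *token*. Write $e$ as a sequence $v_1,\dots,v_r$, repeating vertices if $|e|<r$, and extend the sequence periodically. The $i$-th *visit* of the token is to $v_i$. The first visit starts at time $0$, and each later visit starts when the preceding one ends.

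Suppose that a token is at $v$ at time $t$, and that its visit began $d$ steps earlier. It then has an integer *grade* $g\ge1$ and occupies a cell of the *table* $(v,t,d,g)$. The cells of this table are the strings of length

$$k_v-t-\beta d+\Gamma g.$$

The table is *active* if $k_v-t-\beta d\ge\Gamma$. For each $v$ and $d$, open and closed cells are defined by applying (3) to the sequence of active tables $(v,0,d,1),(v,1,d,1),\dots$. To *pad* a string to a strictly greater length is to append $10\cdots0$. The original string can be recovered from the result.

**Arrival.** A *receipt* from $v$ with date $t_0$ is a string of length $k_v-t_0$. Every visit begins with a receipt from the vertex visited. For the first $r$ visits, the receipt has date $0$ and is the index of $e$, between $0$ and $m-1$, written with $k_v$ digits. For visit $i>r$, it is the receipt issued at the end of visit $i-r$. A token that arrives at $v$ at time $t$ with a receipt of date $t_0$ gets grade

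$$g=\lfloor(t-t_0)/\Gamma\rfloor+1.$$

It takes the cell of $(v,t,0,g)$ obtained by padding its receipt.

**The step from $t$ to $t+1$.** A token in an inactive table *stops*: it leaves the process, and its current vertex is put into the output set $C$. In each active table we run the shortening procedure on the occupied cells. A token *succeeds* if it is served and either $g>1$ or its cell is open. Otherwise it *fails*. A token in cell $\sigma$ of $(v,t,d,g)$ then moves as follows.

1. If it fails, it moves to cell $\sigma1$ of $(v,t+1,d+1,g+1)$.
2. If it succeeds with the string $\tau$ and $g>1$, it moves to cell $\tau0$ of $(v,t+1,d+1,g-1)$.
3. If it succeeds with the string $\tau$ and $g=1$, its visit ends at time $t+1$ and has *length* $d+1$. Its receipt is $\tau0$, padded to length $k_v-t-1$.

The lengths agree because $\Gamma=\beta+2$. In rule 3, the string $\tau0$ has length $k_v-(t+1)-\beta(d+1)$.

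By induction on time, distinct tokens occupy distinct cells, and their receipts from the same vertex are distinct. Indeed, the last letter separates the tokens entering a table by rule 1 from those entering by rule 2. Within each group the strings are distinct. Receipts of different dates have different lengths, and padding preserves distinctness both on departure and on arrival.

Every token stops by time $T$, at a vertex of its own edge. Thus $C$ is a hitting set.

To bound its weight, give a token in $(v,t,d,g)$ the *mass* $4^{t+\beta d+\Gamma g}$. We use three immediate properties.

- A table whose occupied cells have density $\rho$ holds mass $\rho B^gw_v$.
- Rule 1 multiplies the mass by $B/4$, and rule 2 divides it by $4$.
- A token that stops at $v$ has mass greater than $w_v$.

Let $M_v(t)$ be the total mass at $v$ at time $t$, including tokens that arrive or stop at that time, and let $M_v=\sum_{t=0}^TM_v(t)$. Let $A_v$ be the sum, over all visits to $v$, of the mass on arrival. We first show that a vertex cannot accumulate much mass through failures alone.

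**Lemma 5.** *For every vertex, $\min(M_v,w_v/2)\le2A_v$. In particular, $w_v\le4A_v$ for $v\in C$.*

*Proof.* Let $t^*\le T$ be the last time for which $S=\sum_{t<t^*}M_v(t)$ is at most $w_v/2$. Before time $t^*$, every table at $v$ has density at most $1/(2B)$. By Lemma 3, the unserved tokens in these steps have total mass at most $4B\lambda^2S$.

For each $d$, the densities of the active tables $(v,t,d,1)$ with $t<t^*$ sum to at most $1/2$. By Lemma 4(a), the tokens in closed cells in these steps have total mass at most $16\lambda^2S$. Therefore

$$\sum_{t\le t^*}M_v(t)\le A_v+\frac S4+\frac B4(4B+16)\lambda^2S\le A_v+\frac S2.$$

The left side is at least $S$, so it is at most $2A_v$. By the choice of $t^*$, it either equals $M_v$ or exceeds $w_v/2$. Finally, $M_v>w_v$ for $v\in C$. □

Next we bound what leaves a vertex. For $d\ge1$, let $X(v,d)$ be the sum of $4^{t+\beta d}$ over all completed visits to $v$ of length $d$, where $t$ is the time at which the visit ends.

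**Lemma 6.** *For all $v$ and $d$, we have $X(v,d)\le Bw_v$ and $X(v,d)\le4BA_v$.*

*Proof.* One step before such a visit ends, the token is in an open cell of $(v,t-1,d-1,1)$ and has mass $4\cdot4^{t+\beta d}$. Lemma 4(b) bounds the total of these masses by $4Bw_v$, which gives the first inequality. Also $X(v,d)\le M_v$. Hence $X(v,d)\le2B\min(M_v,w_v/2)$, and Lemma 5 gives the second. □

We now construct a dual solution. For the token of $e$, let $t_i$ be the time at which visit $i$ ends, with $t_i=0$ for $i\le0$. If the token stops during visit $q$, put

$$y_e=4^{t_{q-r}}.$$

A token with an old receipt may arrive with mass much larger than $y_e$. However, an old receipt is caused by a long recent visit, and Lemma 6 makes long visits rare enough to pay for such arrivals.

**Theorem 7.** *Suppose that all weights are powers of $4$ and at least $m$. Then $\mathbf y/B$ is a fractional packing, and $w(C)\le K_0|\mathbf y/B|$, where $K_0=8(r+1)B^{\beta+1}$.*

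*Proof.* If $q\le r$, then $y_e=1$. Otherwise the visits $q-r,\dots,q-1$ are completed, include every vertex of $e$, and end no earlier than $t_{q-r}$. So for every $v$,

$$\sum_{e\ni v}y_e\le m+\sum_{d\ge1}4^{-\beta d}X(v,d)\le w_v+\frac{Bw_v}3\le Bw_v.$$

This proves feasibility.

Let $A=\sum_vA_v$, and consider the arrival that starts visit $i$ of some token. Its receipt has age $s=t_{i-1}-t_{i-r}$. Let $d$ be the greatest length among the visits $i-r+1,\dots,i-1$, where visits of non-positive index have length $0$. Then $2s\le2(r-1)d=(\beta-2)d$. Since $\Gamma g\le s+\Gamma$, the mass on arrival is at most

$$4^{t_{i-1}+s+\Gamma}=4^{t_{i-r}+2s+\Gamma}\le4^{t_{i-r}+(\beta-2)d+\Gamma}.\tag{4}$$

Call the arrival *prompt* if $d\le2\Gamma$, and *late* otherwise.

A prompt arrival has mass at most $B^\beta4^{t_{i-r}}$. The times $t_0,t_1,\dots$ are strictly increasing, so

$$\sum_{i=1}^q4^{t_{i-r}}\le r-1+\frac43y_e\le(r+1)y_e.$$

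Prompt arrivals therefore contribute at most $(r+1)B^\beta|\mathbf y|$ to $A$.

Charge a late arrival to a visit $j$ that attains the length $d$. Since $t_{i-r}\le t_j$, the bound (4) is at most $4^{\Gamma-2d}\cdot4^{t_j+\beta d}$. Each visit is charged fewer than $r$ times. By Lemma 6, late arrivals contribute at most

$$r\sum_v\sum_{d>2\Gamma}4^{\Gamma-2d}X(v,d)\le r\cdot4^{-3\Gamma}\cdot4BA=\frac{4r}{4^\Gamma}A\le\frac A2.$$

It follows that $A\le2(r+1)B^\beta|\mathbf y|$. Lemma 5 gives $w(C)\le4A$, which completes the proof. □

## 4 A Space Bound for the Token Algorithm

The tables of $\mathcal A$ cannot be stored, so we recompute their entries recursively. Two features make this cheap. An occupied cell identifies its token, so the name of the token can be forgotten and found again. Also, a test that looks $j$ steps into the past needs only $O(j)$ bits to return.

**Lemma 8.** *If $T=O(\log N)$, then the set $C$ and the vector $\mathbf y$ of Theorem 7 can be computed in logarithmic space.*

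*Proof.* The *outcome* of a step for a token is $0$ if it fails, and $i$ if it succeeds using $\pi_i$. A *history* of length $t$ is an edge together with a word in $\{0,\dots,D\}^t$. It is *true* if the token of that edge makes at least $t$ moves and the word lists their first $t$ outcomes.

We regard the index of a table as part of each of its cells. Since $d,g=O(T+1)$, cells and histories have $O(\log N)$ bits. Replaying a history, true or not, gives the cell to which it would lead, or shows that the token would have stopped earlier. This takes logarithmic space and involves no other token. A cell is occupied exactly when a true history leads to it, and that history is then unique.

We use one register of $O(\log N)$ bits, a stack, and $O(\log N)$ bits of scratch space. Nothing is kept in the scratch space during a recursive call. Each of the following procedures finds its argument in the register and restores it before returning.

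*Occupied.* The argument is a cell. If no history leads to it, answer no. Otherwise place the histories leading to it in the register, one at a time in lexicographic order, and call *True* on each. The cell, and hence the next history, can be computed from the current history. At the end, replace the history by its cell. Only $O(1)$ bits are kept on the stack.

*True.* A history of length $0$ is true. For a longer history, move the last letter to the stack and call *True* on the remainder. The answer is no if the remainder is false or leads to an inactive table. Otherwise replace the remainder by its cell, call *Outcome*, and compare the result with the stored letter. Then recover the remainder by the scan used in *Occupied*, halting at the unique true history. In every case append the stored letter before returning. Again $O(1)$ bits are kept.

*Outcome.* The argument is an occupied cell of an active table at time $t$. A cell $a\sigma$ is served in phase $(a,i)$ exactly when three conditions hold:

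- it is occupied;
- it was not served earlier;
- for each earlier phase $(a',i')$, the cell $a'\pi_{i'}^{-1}(\pi_i(\sigma))$ was not served in that phase.

This is a recursion of depth at most $BD$. Each change of cell can be undone from the two phase indices. So we can determine whether and when the token is served, keeping $O(1)$ bits during calls to *Occupied* at time $t$.

If $g=1$, we must also evaluate (3). Its $j$-th term is the average occupancy of the cells reached by the $(4D)^j$ sequences of $j$ moves of the form $\sigma\mapsto\pi_i(\sigma a)$. Each move goes one step back in time, and can be undone given $i$. We add the terms in the order $j=1,2,\dots,t$, reading $t$ from the register. During the $j$-th term, the running sum is at most $j$ and is a multiple of $(4D)^{-j}$. Thus $j$, the running sum and the current sequence take $O(j)$ bits, while *Occupied* is called at time $t-j$.

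Let $S(t)$ be the stack space used by *True* on histories of length at most $t$. For a constant $\kappa$ depending only on $r$, we have $S(0)\le\kappa$ and

$$S(t+1)\le\max_{0\le j\le t}\{S(t-j)+\kappa(j+1)\}.$$

Hence $S(t)\le\kappa(t+1)=O(\log N)$. For any edge we can now extend its true history one letter at a time until the token stops. This gives $y_e$ and the vertex at which it stops. □

It remains to remove the assumption on the weights.

**Theorem 9.** *For each fixed $r$ there are a constant $K$ and a logarithmic-space algorithm that, given an $r$-hitting set instance with positive rational weights, finds a hitting set $C$ and a fractional packing $\mathbf y$ with $w(C)\le K|\mathbf y|$.*

*Proof.* We may assume $E\ne\emptyset$. Let $w^*=\max_e\min_{v\in e}w_v$, and let $C_0$ consist of the vertices of weight at most $w^*/n$. Delete these vertices and the edges they meet. Cap the remaining weights at $nw^*$, multiply them by $4mn/w^*$, and round down to powers of $4$. The new weights lie between $m$ and $4mn^2$, so Theorem 7 and Lemma 8 apply.

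After undoing the scaling, we have a fractional packing $\mathbf y$ and a hitting set $C_1$ for the remaining edges, whose capped weight is at most $4K_0|\mathbf y|$. If $C_1$ contains a vertex whose weight was capped, replace $C_1$ by $\{v:w_v\le w^*\}$. This is a hitting set of weight at most $nw^*$. In either case

$$w(C_0\cup C_1)\le w^*+4K_0|\mathbf y|.$$

There is also a fractional packing of value $w^*$ supported on one edge. We output $C_0\cup C_1$ and the larger of the two packings, and take $K=4K_0+1$. □

## 5 An Approximation Scheme for Sparse Covering Programs

In this section we pass from incidence matrices to arbitrary coefficients, and then from a constant ratio to $1+\varepsilon$. By scaling rows and columns, we may assume that all $b_e$ and $w_v$ equal $1$. The *load* of $v$ under $\mathbf y$ is $\sum_ea_{ev}y_e$, so (2) requires all loads to be at most $1$.

For $v\in e$ put $\theta_{ev}=1/a_{ev}$, and for $\theta>0$ define

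$$L_v(\mathbf y,\theta)=\sum_{e\ni v:\ \theta_{ev}\ge\theta}a_{ev}y_e.$$

All integrals below are over $\theta\in(0,\infty)$ unless limits are shown. They are finite sums, so Fact 1 applies to them. We write $s_+=\max(s,0)$. For $\mathbf y\ge0$,

$$\int L_v(\mathbf y,\theta)\,d\theta=\sum_{e\ni v}y_e,\qquad\sum_v\int L_v(\mathbf y,\theta)\,d\theta\le r|\mathbf y|.\tag{5}$$

**Lemma 10.** *Given rational $\mathbf y\ge0$ and $\Lambda>0$, we can find in logarithmic space a vector $0\le\mathbf y'\le\mathbf y$ whose loads are at most $\Lambda$, such that*

$$|\mathbf y|-|\mathbf y'|\le\sum_v\int(L_v(\mathbf y,\theta)-\Lambda)_+\,d\theta.$$

*Proof.* At each $v$, take the rows containing $v$ in order of decreasing $\theta_{ev}$. Accept as large a part $y^v_e$ of each $y_e$ as possible without exceeding load $\Lambda$. These amounts are determined by prefix sums, and $L_v(\mathbf y^v,\theta)=\min(L_v(\mathbf y,\theta),\Lambda)$. Put $y'_e=\min_{v\in e}y^v_e$. The loss in row $e$ is at most $\sum_{v\in e}(y_e-y^v_e)$, and the equality in (5) gives the result. □

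**Lemma 11.** *Let $K'=24rK$. For any set $F$ of rows of an $r$-sparse program, we can find in logarithmic space a vector $\mathbf x'\ge0$ satisfying the constraints in $F$, and a feasible solution $\mathbf z$ of (2) supported on $F$, with $|\mathbf x'|\le K'|\mathbf z|$.*

*Proof.* Round each $\theta_{ev}$ up to an integer power of two, $\hat\theta_{ev}$. Form a hypergraph with the edge $\{(v,\hat\theta_{ev}):v\in e\}$ for each $e\in F$, where the vertex $(v,\hat\theta)$ has weight $\hat\theta$. Theorem 9 gives $C$ and $\mathbf y$. Let $x'_v$ be the sum of those $\hat\theta$ for which $(v,\hat\theta)\in C$. Then $\mathbf x'$ satisfies $F$, and $|\mathbf x'|=w(C)\le K|\mathbf y|$.

Put $\Lambda=12r$ and fix $v$ with load at least $\Lambda$. The rows sharing one value of $\hat\theta_{ev}$ contribute at most $2$ to this load. Let $\theta^*$ be the largest $\theta$ with $L_v(\mathbf y,\theta)\ge\Lambda$. Rows with $\theta_{ev}>\theta^*$ contribute less than $\Lambda$. Rows with $2^{-j}\theta^*<\theta_{ev}\le\theta^*$ have at most $j+1$ different rounded values. Therefore

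$$\int(L_v(\mathbf y,\theta)-\Lambda)_+\,d\theta\le\sum_{j\ge1}2(j+1)2^{-j}\theta^*=6\theta^*\le\frac6\Lambda\int L_v(\mathbf y,\theta)\,d\theta.$$

For the other $v$ the integral on the left is zero. By (5), Lemma 10 returns $\mathbf y'$ with $|\mathbf y'|\ge|\mathbf y|/2$. Take $\mathbf z=\mathbf y'/\Lambda$. □

To improve the ratio, we replace the constraints of (2) by a quadratic penalty. Its derivatives give a candidate solution of (1). If the constraints violated by this candidate are expensive to satisfy, Lemma 11 supplies a direction in which the penalized objective increases substantially.

**Theorem 12.** *For every fixed $r\ge2$ and $\varepsilon>0$, there is a logarithmic-space algorithm that, given an $r$-sparse covering program, finds feasible solutions of (1) and (2) whose values differ by a factor of at most $1+\varepsilon$.*

*Proof.* Assume $E\neq\emptyset$. Fix a small rational $\delta\in(0,1/2)$ and let $\varphi(s)=(s-1)_+^2/(2\delta)$. For $\mathbf y\ge0$, abbreviate $L_v(\mathbf y,\theta)$ to $L_v$ and define

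$$\Phi(\mathbf y)=|\mathbf y|-\sum_v\int\varphi(L_v)\,d\theta,$$

$$x_v=\int\varphi'(L_v)\,d\theta,\qquad p_e=\sum_{v\in e}a_{ev}\int_0^{\theta_{ev}}\varphi'(L_v)\,d\theta.$$

Since $\varphi'$ is non-negative and vanishes below $1$,

$$p_e\le\sum_va_{ev}x_v,\qquad|\mathbf x|\le\sum_v\int L_v\varphi'(L_v)\,d\theta=\sum_ey_ep_e.\tag{6}$$

Since $(s-2)_+\le\varphi(s)$, Lemma 10 with $\Lambda=2$ shows that

$$\Phi(\mathbf y)\le2\,Opt.\tag{7}$$

The function $\varphi'$ has Lipschitz constant $1/\delta$. So if $\mathbf u\ge0$ has loads at most $\Lambda$, and $h$ is real with $\mathbf y+h\mathbf u\ge0$, then (5) gives

$$\Phi(\mathbf y+h\mathbf u)\ge\Phi(\mathbf y)+h\sum_eu_e(1-p_e)-\frac{h^2\Lambda r}{2\delta}|\mathbf u|.\tag{8}$$

Let $Q$ be the value of the dual solution found by Lemma 11 for $F=E$, so that $Opt/K'\le Q\le Opt$. Put

$$\gamma=\frac{\delta^2}r,\qquad\eta=\frac{\gamma\delta^2}{2K'^2},\qquad\Lambda=\frac{2\gamma}\eta.$$

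Starting from $\mathbf y=0$, repeat the following. Apply Lemma 11 to $F=\{e:p_e<1-\delta\}$, obtaining $\mathbf x'$ and $\mathbf z$.

1. If $|\mathbf x'|>\delta Q$, replace $\mathbf y$ by $\mathbf y+\gamma\mathbf z$.
2. Otherwise, if $\sum_ey_ep_e>(1+\delta)|\mathbf y|$, replace $\mathbf y$ by $(1-\gamma/\Lambda)\mathbf y$.
3. Otherwise stop.

We claim that each step increases $\Phi$ by at least a fixed fraction of $Opt$. By (8), a step of the first kind gains at least $\gamma\delta|\mathbf z|/2\ge\eta\,Opt$. The initial step is of this kind.

Now consider a step of the second kind. By induction, all earlier steps increased $\Phi$. By (7), at most $2/\eta$ of them were of the first kind, so the loads of $\mathbf y$ are at most $\Lambda$. By (8), the step gains at least $\gamma\delta|\mathbf y|/(2\Lambda)$. Moreover $|\mathbf y|\ge\Phi(\mathbf y)\ge\eta\,Opt$. This proves the claim.

By (7), the number of steps is bounded in terms of $r$ and $\delta$. Fact 1 shows that the whole computation takes logarithmic space.

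On stopping, put $\mathbf x^*=\mathbf x/(1-\delta)+\mathbf x'$. By (6), this vector is feasible for (1), and $|\mathbf x|\le(1+\delta)|\mathbf y|$. Lemma 10 with load bound $1$ gives a feasible solution $\mathbf y^*$ of (2) with

$$|\mathbf y^*|\ge|\mathbf y|-\delta|\mathbf x|\ge(1-2\delta)|\mathbf y|.$$

Finally $|\mathbf x'|\le\delta Q\le\delta|\mathbf x^*|$. Combining these inequalities, we obtain

$$|\mathbf x^*|\le\frac{1+\delta}{(1-\delta)^2(1-2\delta)}\,|\mathbf y^*|.$$

The factor is at most $1+\varepsilon$ when $\delta$ is small enough. □

We now return to lists.

**Theorem 13.** *For every fixed $r\ge2$ and $\varepsilon>0$, the vertices of a weighted $r$-hitting set instance can be ordered in logarithmic space so that the list heuristic has approximation ratio at most $r+\varepsilon$. The selected set can also be computed in logarithmic space.*

*Proof.* Solve the relaxation within a factor $1+\varepsilon/r$, and order the vertices by non-increasing $x_v$, breaking ties by index. The heuristic selects exactly the vertices that come first in some edge, and this can be tested in logarithmic space. Each such vertex has $x_v\ge1/r$. The selected set therefore weighs at most $r\sum_vw_vx_v\le(r+\varepsilon)Opt$. No hitting set weighs less than $Opt$. □

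For example, Theorem 13 gives ratio $r+\varepsilon$ for deleting a lightest set of vertices so as to destroy all induced copies of some fixed graphs on at most $r$ vertices. Standard rounding gives two further consequences.

**Corollary 14.** *For fixed $r\ge2$ and $\varepsilon>0$, there are logarithmic-space algorithms with*

*(a) ratio $1+\varepsilon$ for weighted vertex cover in a bipartite graph with a given bipartition;*

*(b) ratio $r+\varepsilon$ for finding a largest family of disjoint edges in a hypergraph with edges of size at most $r$.*

*Proof.* (a) Let $\mathbf x$ be given by Theorem 12. For $\theta\in(0,1]$, select the left vertices with $x_v\ge\theta$ and the right vertices with $x_v>1-\theta$. This is a vertex cover, and its average weight over $\theta$ is at most $\sum_vw_vx_v$. Only $O(n)$ different covers arise, and we output the lightest.

(b) Let $\nu\ge1$ be the optimum. With unit weights, Theorem 12 gives a fractional packing with $|\mathbf y|\ge\nu/2$. We round it using pairwise independence, as in [7]. Take a prime $p$ between $8rm$ and $16rm$, and identify the edges with distinct residues modulo $p$. For uniform residues $a$ and $b$, mark $e$ when $(ae+b)\bmod p<\lfloor py_e/(2r)\rfloor$.

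The expected number of marked edges is at least $\nu/(4r)-m/p\ge\nu/(8r)$. Given that an edge is marked, it meets another marked edge with probability at most $1/2$. So by trying all $a$ and $b$ we find at least $\nu/(16r)$ disjoint edges.

Do this $\lceil16r/\varepsilon\rceil$ times, each time on the edges disjoint from those already chosen. Let $M$ be the resulting family, and let $\nu'$ be the optimum among the edges disjoint from $M$. Every repetition added at least $\nu'/(16r)$ edges, so $\nu'\le\varepsilon|M|$. Hence $\nu\le r|M|+\nu'\le(r+\varepsilon)|M|$. □

## 6 A Lower Bound for Parallel Time

A logarithmic-space computation can be carried out in $O(\log N)$ time on an EREW PRAM with polynomially many processors [18]. For fixed $r$ and $\varepsilon$, Theorems 12 and 13 therefore also hold with this deterministic time bound. In comparison, the $(r+\varepsilon)$-approximation of Khuller, Vishkin and Young [8] takes $O(\log^2N)$ time, although it needs far fewer processors. A simple example shows that logarithmic time is necessary for every constant ratio, even on weighted stars.

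Let $\alpha$ be an integer bounding the ratio, and let $n$ bits be given. Form a star with one leaf for each bit. The centre has weight $2\alpha n$. A leaf has weight $1$ if its bit is $0$, and weight $4\alpha^2n$ otherwise.

If all bits are $0$, the leaves form a cover of weight $n$, so an $\alpha$-approximate cover omits the centre. If some bit is $1$, its leaf weighs more than $\alpha$ times the centre, so an $\alpha$-approximate cover contains the centre. Membership of the centre is thus the OR of the bits. By the theorem of Cook, Dwork and Reischuk [19], computing the OR takes $\Omega(\log n)$ time on a PRAM without concurrent writes, whatever the number of processors. Since $N=O(n\log n)$, the bound $O(\log N)$ is tight.
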